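# Discontinuity of Non-Interactive Conference Key and GHZ Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-interactive protocol, all players broadcast one message at the same time. Salek and Winter gave a noiseless source on which such protocols beat communication for omniscience. We ask whether the rates of such noiseless protocols survive weak noise, and show that they need not.

We first prove a single-copy converse for separable sources with a classical eavesdropper and full support. In the Salek–Winter example, any nonzero depolarising noise lowers the non-interactive key capacity from $\log d$ to at most $\frac34\log d$. If the example is built from a complete set of mutually unbiased bases, the capacity falls below three bits.

We then consider $m$-party Greenberger–Horne–Zeilinger (GHZ) states whose qubits each arrive with probability $t\in(0,1)$. Without noise, the non-interactive key and GHZ capacities equal $t^m$. Any nonzero white noise lowers both by an amount bounded away from zero independently of the noise strength, and to $O(t^{m+(m-1)/8}\log\frac1t)$ as $t\to0$ with $m$ fixed.

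In both examples a second round restores the noiseless rate as the noise vanishes. It follows that neither non-interactive capacity is a supremum of continuous functions of the state, regularised or otherwise.

## I. Introduction and preliminaries

Distilling a conference key or entanglement in a network takes public discussion, and the simplest schedule for it is one simultaneous broadcast. This forces the players to combine two steps that are normally taken in order. They must exchange the labels that tell them where their useful correlation is, such as basis choices or arrival times, and they must correct errors in that correlation. We show that combining these steps has a cost which does not vanish as the errors become rare.

We first fix notation. Hilbert spaces are finite-dimensional, $[m]=\{1,\dots,m\}$, and logarithms are binary. Players are indexed by $j$ and copies by $i$. We write $S$ for the von Neumann entropy, $H$ for the Shannon entropy and $h$ for the binary entropy. Trace distance is half the trace norm of the difference. An instrument with POVM $(F_c)$ can be written as the *Lüders instrument* $\rho\mapsto\sqrt{F_c}\rho\sqrt{F_c}$ followed by a channel depending on $c$.

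The function
$$g_d(x)=4x\log d+2(1+x)\log(1+x)-2x\log x$$
is continuous, increasing and concave, with $g_d(0)=0$. By continuity of the conditional entropy [1], if a state of $ABC$ is within trace distance $x$ of a state with $I(A;B|C)=0$, then
$$I(A;B|C)\le g_{|A|}(x).\tag{1}$$

For classical sources without eavesdropper side information, Csiszár and Narayan [2] showed that one simultaneous broadcast achieves the key capacity. Their method is communication for omniscience, in which every player learns everybody's data. Salek and Winter [3], [4] extended it to quantum sources by applying it to the outcomes of local instruments. In [4] they also defined the non-interactive key and GHZ capacities, $K_{\rm n.i.}$ and $D_{\rm n.i.}$.

They then gave a source based on information locking [5], in which each player knows the basis that a neighbour should measure. Announcing the bases yields $\log d$ bits of key, whereas they argue that omniscience protocols yield only $\frac12\log d$. The better protocol performs no error correction, which prompts our question: *does its rate survive a small amount of noise?*

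Experience with other communication models suggests that it should. The one-way distillable key and entanglement are given by the formulas of Devetak and Winter [6]. Like the omniscience rates, these are suprema of continuous functions of the state, so a small perturbation cannot make them drop abruptly. Two-way distillable entanglement was recently shown to be continuous [7].

Less is known about simultaneous messages. They can be weaker than interaction [8], [9], they have been studied for non-local gates [10], and their key capacity is open even for two classical players [11]. The closest precedent for our results is the theorem of Gács and Körner [12], [13], by which common randomness generated *without* communication disappears under arbitrarily weak noise. To our knowledge, no such effect was known for key or entanglement distillation with simultaneous messages of unlimited length.

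The present work answers the question in the negative. In Section II we prove a converse for separable sources of full support and apply it to the locking example. We also find a discontinuity for a classical source with an eavesdropper. In Section III we treat GHZ states under loss, and show that both $K_{\rm n.i.}$ and $D_{\rm n.i.}$ are discontinuous at every loss rate strictly between 0 and 1. For EPR pairs we determine the size of the jump up to a universal constant factor. All converses allow arbitrary collective instruments and quantum memory.

## II. Conference key distillation

We use the source model of [4], with $m\ge2$ players and no restriction on the message rates.

**Definition 1.** In a *non-interactive protocol* on $n$ copies of $\rho^{A_1\dots A_mE}$, player $j$ applies an instrument to $A_j^n$, keeps its quantum output $A_j'$, and broadcasts its outcome $L_j$, which has finite range. The player then measures $A_j'$ with a POVM depending on $L=(L_1,\dots,L_m)$ and obtains $K_j\in\mathcal K$.

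The protocol has error $\varepsilon$ if $\Pr\{K_1=\dots=K_m\}\ge1-\varepsilon$ and the state of $K_1LE^n$ is within trace distance $\varepsilon$ of one in which $K_1$ is uniform and independent of $LE^n$. The capacity $K_{\rm n.i.}(\rho)$ is the supremum of the rates $R=\lim\frac1n\log|\mathcal K|$ attainable with $\varepsilon\to0$.

Along such a sequence of protocols, Fano's inequality and [1] give $H(K_j|K_{j'})=o(n)$ and $S(K_1|LE^n)\ge nR-o(n)$. Hence every classical variable $C$ that Eve can generate from $LE^n$ satisfies
$$H(K_1|C)\ge nR-o(n),\qquad I(K_j;K_{j'}|C)\ge nR-o(n).\tag{2}$$

### A. A converse for noisy separable sources

Consider a source of the form
$$\rho=\sum_{z,x}p(z)\,p(x|z)\,\rho^{(1)}_{x_1,z}\otimes\dots\otimes\rho^{(m)}_{x_m,z}\otimes|z\rangle\langle z|^E,\tag{3}$$
where $x=(x_1,\dots,x_m)$ ranges over a finite product set $\mathcal X$. We say that it has *full support* if $p_{\min}:=\min_{x,z}p(x|z)>0$.

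**Theorem 2.** *For a source (3) of full support,*
$$K_{\rm n.i.}(\rho)\le\sup\min\Big\{\sum_{j}I(X_j;Y_j|ZT),\ \min_jI(X_j;Y_jA_j'|ZT)\Big\}.$$
*The supremum is over finite random variables $T$ independent of $(X,Z)$, and over instruments $A_j\to Y_jA_j'$ on a single copy, with classical outcome $Y_j$, that depend on $T$.*

The first term says that the key is limited by what the players can measure *before* they hear from each other. The second accounts for the disturbance caused by those measurements. Both follow from the next lemma, which does not assume secrecy.

Let $X_i=(X_{1,i},\dots,X_{m,i})$ and $Z_i$ be the variables of copy $i$, and let $T_i$ collect the variables of all other copies.

**Lemma 3.** *Let the source (3) have full support. Every sequence of non-interactive protocols with $\log|\mathcal K|=O(n)$ and $\Pr\{K_1=\dots=K_m\}\to1$ satisfies*
$$H(K_1|LZ^n)\le\sum_{i,j}I(L_j;X_{j,i}|T_iZ_i)+o(n),\tag{4}$$
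*and, for every $j$,*
$$H(K_1|LZ^n)\le\sum_iI(L_jA_j';X_{j,i}|T_iZ_i)+o(n).\tag{5}$$

*Proof.* We first show that the key can be guessed without copy $i$. The exchange argument is of the kind used for function computation from full-support sources [14].

Fix $i$, $T_i$ and $Z_i=z$. Given $X_i=x$, the players hold a product state. The messages therefore have a law $w(\ell|x)=\prod_jw_j(\ell_j|x_j)$. Given also $L=\ell$, the keys are independent, with laws $q_j(\cdot|x_j,\ell)$. Put
$$e(x_1,x_2,\ell)=1-\sum_kq_1(k|x_1,\ell)\,q_2(k|x_2,\ell).$$
Draw $X'$ from the posterior of $X_i$ given $(L,T_i,Z_i)$, and then draw $K'$ from $q_2(\cdot|X_2',L)$. Under our conditioning,
$$\Pr\{K_1\ne K'\}=\sum_\ell\frac1{\Pr\{L=\ell\}}\sum_{x,x'}p(x|z)p(x'|z)\,w(\ell|x)w(\ell|x')\,e(x_1,x_2',\ell).$$
Exchange the summation variables $x_2$ and $x_2'$. This preserves $w(\ell|x)w(\ell|x')$, and it changes $p(x|z)p(x'|z)$ by a factor of at most $p_{\min}^{-2}$. Hence $\Pr\{K_1\neq K'\}\le p_{\min}^{-2}\Pr\{K_1\ne K_2\}$, and the same holds after averaging over $T_i$ and $Z_i$.

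By construction, $I(X_i;K'|LT_iZ_i)=0$. So (1) gives
$$I(X_i;K_1|LT_iZ_i)\le g_{|\mathcal X|}\big(p_{\min}^{-2}\Pr\{K_1\ne K_2\}\big)=o(1),\tag{6}$$
uniformly in $i$.

Since $K_1$ and $K_2$ are independent given $(X^n,Z^n,L)$, we have $H(K_1|X^nZ^nL)\le H(K_1|K_2)=o(n)$. The $X_i$ are independent given $Z^n$, so
$$\begin{aligned}H(K_1|LZ^n)&\le I(K_1L;X^n|Z^n)+o(n)\\&\le\sum_iI(K_1L;X_i|T_iZ_i)+o(n)\\&\le\sum_iI(L;X_i|T_iZ_i)+o(n),\end{aligned}$$
where the last step uses (6). As $w$ is a product channel, this implies (4).

For (5), choose $j'\neq j$. Up to $o(n)$, the left side is at most $I(K_j;K_{j'}|LZ^n)$. Data processing and the chain rule give
$$I(K_j;K_{j'}|LZ^n)\le I(L_jA_j';L_{[m]\setminus j}A_{j'}'|Z^n)\le I(L_jA_j';X^n|Z^n).$$
The second inequality holds because the players' systems are in a product state given $(X^n,Z^n)$. By independence of the $X_i$, the last term is at most $\sum_iI(L_jA_j';X_i|T_iZ_i)$. Given $T_i$ and $Z_i$, the state of $L_jA_j'$ depends on $X_i$ only through $X_{j,i}$, which proves (5). ∎

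*Proof of Theorem 2.* Let $T=(i,T_i)$ with $i$ uniform in $[n]$. Given $T$, player $j$ places the single input system at position $i$, prepares the other $n-1$ systems as specified by $T_i$, and applies the instrument of the protocol, with outcome $Y_j=L_j$. Divide (4) and (5) by $n$ and use (2). ∎

### B. The locking example with noise

Take three players and unitaries $U^{(j)}_1,\dots,U^{(j)}_k$ on $\mathbb C^d$ for each of them. Let $Z=(Z_1,Z_2,Z_3)$ be uniform on $[k]^3$, and let $X_0$ be independent and uniform on $[d]$. Independently for each $j$, let $X_j=X_0$ with probability $1-\eta$, and otherwise draw $X_j$ uniformly.

Player $j$ holds $U^{(j)}_{Z_j}|X_j\rangle$ and the label $Z_{j+1}$, with indices taken modulo 3. Eve holds $Z$. Call this source $\lambda_\eta$. Then $\lambda_0$ is the example of [4, Sec. II-B], where it is shown that $K_{\rm n.i.}(\lambda_0)=\log d$. The source $\lambda_\eta$ results from depolarising its three $d$-dimensional registers.

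Let $I_j$ be the accessible information of the uniform ensemble $\{U^{(j)}_z|x\rangle\}_{z,x}$. The outcome $Y$ of a measurement on this ensemble is independent of the basis label. So $I_j$ is also the maximum of $I(X_j;Y|Z_j)$ over such measurements.

**Theorem 4.** *For every $\eta\in(0,1]$,*
$$K_{\rm n.i.}(\lambda_\eta)\le I_1+I_2+I_3,$$
*while $\liminf_{\eta\to0}K_{\rm n.i.}(\lambda_\eta)\ge\max_jI_j$. Moreover, for every $\eta\in(0,1]$:*

1. *If $k=2$ and each player's unitaries are the identity and the Fourier transform, then $K_{\rm n.i.}(\lambda_\eta)\le\frac34\log d$.*
2. *If $d$ is a prime power, $k=d+1$, and each player's bases are mutually unbiased, then $K_{\rm n.i.}(\lambda_\eta)<3$.*

*With two rounds of broadcast, a rate tending to $\log d$ as $\eta\to0$ is achievable.*

*Proof.* For $\eta>0$ the source has full support, so Theorem 2 applies. Put $u_j=I(X_j;Y_j|ZT)$. Given $T$ and $Z_{j+1}$, player $j$ applies a fixed instrument to the ensemble above. Hence $u_j\le I_j$, which gives the first bound.

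For the lower bound, all players announce their labels. In the same round, player $j$ performs an optimal measurement on each copy and announces a Slepian–Wolf hash of the outcomes $Y^n$. The others then measure in their correct bases and recover $Y^n$. Privacy amplification gives the rate $I(Y;X_{j+1}|Z)$, which tends to $I_j$.

With two rounds, everybody measures after hearing the labels, and player 1 then announces a hash of rate $H(X_1|X_2)$. The resulting key rate $I(X_1;X_2)$ tends to $\log d$.

For statement 1 we use the uncertainty relation of [15]. For any state of $RBC$, the outcomes $X,X'$ of two mutually unbiased basis measurements on $R=\mathbb C^d$ satisfy
$$S(X|B)+S(X'|C)\ge\log d.$$
Fix $T$ and $Z_{j+1}$, and let $R$ be maximally entangled with the input of player $j$. Measuring $R$ in the complex conjugate of basis $z$ prepares $U_z^{(j)}|X_j\rangle$. Take $B=Y_jA_j'$, and let $C$ be a copy of $Y_j$. Averaging the relation over the two orders of the bases, and over $T$ and $Z_{j+1}$, gives
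$$I(X_j;Y_jA_j'|ZT)\le\log d-u_j.$$
The minimum $M$ in Theorem 2 therefore obeys $M\le\sum_ju_j$ and $M\le\log d-u_j$ for each $j$. Adding these four inequalities yields $4M\le3\log d$.

For statement 2, refine the measurement to rank one, with elements proportional to $|\phi_y\rangle\langle\phi_y|$. The posterior of $X_j$ given $y$ and $z$ is $|\langle\phi_y|U_z^{(j)}|x\rangle|^2$. For $d+1$ mutually unbiased bases, the average over $z$ of the entropy of this distribution is at least $\log\frac{d+1}2$ [16]. Thus $I_j\le\log\frac{2d}{d+1}<1$. ∎

The protocol in the lower bound is an omniscience protocol for the outcomes of a single player. So, in the limit of weak noise, omniscience is optimal within a factor of three on this entire family. Without noise, statement 2 shows that the capacity can exceed $I_1+I_2+I_3$ by an unbounded factor.

The eavesdropper is not essential. Lemma 3 does not use secrecy, and $H(K_1|L)\le H(K_1|LZ^n)+3n\log k$. With $E$ trivial, the capacity in case 1 is therefore at most $\frac34\log d+3$ for all $\eta>0$, and at least $\log d$ for $\eta=0$. This is a discontinuity whenever $d>2^{12}$.

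### C. A classical source with losses

The next example needs no quantum effects, and it prepares the argument of Section III. Let $X_1,X_2$ be uniform bits that differ with probability $\eta/2$. Each of two players independently receives their own bit with probability $t\in(0,1)$, and an erasure symbol otherwise. Eve learns which bits arrived. Unless both did, she also learns their values. Call this source $\pi_{t,\eta}$.

**Theorem 5.** *We have $K_{\rm n.i.}(\pi_{t,0})=t^2$. For every $\eta\in(0,1]$,*
$$K_{\rm n.i.}(\pi_{t,\eta})\le\frac{2t^2}{2+\kappa},\qquad\kappa=\min\Big\{1,\frac{1-t}t\Big\}.$$

A player cannot tell which of the received bits were also received by the other player. Parity information about the useful bits therefore comes with parity information that helps Eve. The following lemma quantifies this. Inside entropies, a set of indices stands for the corresponding qubits.

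**Lemma 6.** *Let $\tau$ be a state of qubits indexed by a finite set $N$. Let $G$ contain each element of $N$ independently with probability $s\in(0,1)$, and put $O=N\setminus G$. Then*
$$\mathbb E\big[|G|-S(G|O)_\tau\big]\ge\min\Big\{1,\frac{1-s}s\Big\}\ \mathbb E\sum_{i\in G}\big[1-S(i|G\setminus i)_\tau\big].$$

*Proof.* The function $\phi_i(J)=1-S(i|J)_\tau$ is nonnegative, and it increases with $J$ by strong subadditivity. Give the qubits independent uniform labels $y_i\in[0,1]$. By the chain rule,
$$|G|-S(G|O)_\tau=\sum_{i\in G}\phi_i\big(O\cup\{i'\in G:y_{i'}<y_i\}\big).$$
Given $i\in G$ and $y_i=y$, the argument of $\phi_i$ contains each other qubit independently with probability $1-s+sy$. This probability is at least $s$ for $y$ in an interval of length $\min\{1,(1-s)/s\}$. For those $y$, monotonicity shows that the expectation is at least $\mathbb E[\phi_i(G\setminus i)\,|\,i\in G]$. ∎

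*Proof of Theorem 5.* Let $Z$ be the arrival pattern. Let $G$ be the set of copies received by both players, and $O_j$ the set received only by player $j$. Write $\tau^{(j)}$ for the posterior of that player's bits on $N_j=G\cup O_j$, given $N_j$ and $L_j$. Given these two variables, $G$ is a random subset of $N_j$ as in Lemma 6, with $s=t$. Put
$$U_j=\mathbb E\sum_{i\in G}\big[1-S(i|G\setminus i)_{\tau^{(j)}}\big].$$

Eve knows $Z^n$ and the bits on $O_j$. Given these and $L$, the two keys are correlated only through player $j$'s bits on $G$. So (2) and Lemma 6 yield
$$nR-o(n)\le\mathbb E\,S(G|O_j)_{\tau^{(j)}}\le nt^2-\kappa U_j.\tag{7}$$
In particular $R\le t^2$. For $\eta=0$ this rate is attained by announcing the arrivals.

For $\eta>0$, the players' data together with $Z$ form a full-support source (3). Its variable $X$ is the pair of bits when both arrive, and a uniform dummy pair otherwise. By (2) and (4), $nR-o(n)\le U_1+U_2$. Combining this with (7) for $j=1,2$ gives $(2+\kappa)R\le2t^2$. ∎

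## III. GHZ distillation from lossy states

We turn to the GHZ state $|\Gamma_m\rangle=(|0\rangle^{\otimes m}+|1\rangle^{\otimes m})/\sqrt2$. The capacity $D_{\rm n.i.}(\rho)$ is defined as in [4]. The final measurements of Definition 1 are replaced by local channels depending on $L$, and their output must have fidelity tending to one with $nR+o(n)$ GHZ states.

In this section Eve holds a purification of the players' state. Measuring the distilled GHZ states then gives a secret key, so $D_{\rm n.i.}\le K_{\rm n.i.}$.

### A. The rate under loss and noise

Let $\mathcal L_t(\omega)=t\omega+(1-t)|\bot\rangle\langle\bot|$ be the qubit erasure channel with arrival probability $t$. Throughout this section,
$$s=\frac{t^{m-1}}{t^{m-1}+(1-t)^{m-1}},\qquad\kappa=\min\Big\{1,\frac{1-s}s\Big\}=\min\Big\{1,\Big(\frac{1-t}t\Big)^{m-1}\Big\}.$$

**Theorem 7.** *For every $m\ge2$ there are constants $c_m,C_m>0$ with the following property. Let $\sigma$ be a full-rank state of $m$ qubits whose one-qubit marginals are maximally mixed and whose $(m-1)$-qubit marginals are fully separable. Then $\rho=\mathcal L_t^{\otimes m}(\sigma)$ satisfies*
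$$K_{\rm n.i.}(\rho)\le t^m(1-c_m\kappa)\qquad(0<t<1),\tag{8}$$
$$K_{\rm n.i.}(\rho)\le C_m\,t^{m+(m-1)/8}\log\frac1t\qquad(0<t\le\tfrac12).\tag{9}$$

The constants do not depend on the smallest eigenvalue of $\sigma$. We may therefore apply the theorem uniformly to
$$\sigma_\eta=(1-\eta)|\Gamma_m\rangle\langle\Gamma_m|+\eta\,2^{-m}\mathbb 1,\qquad\rho_{t,\eta}=\mathcal L_t^{\otimes m}(\sigma_\eta).$$

**Corollary 8.** *Let $0<t<1$. Then $D_{\rm n.i.}(\rho_{t,0})=K_{\rm n.i.}(\rho_{t,0})=t^m$. For every $\eta\in(0,1]$, both capacities of $\rho_{t,\eta}$ obey (8), and they obey (9) if $t\le\frac12$. Two rounds of broadcast distil GHZ states from $\rho_{t,\eta}$ at rate at least $t^m(1-2h(\eta/2))$. For $m=2$,*
$$t^2-t\min\{t,1-t\}\le\liminf_{\eta\to0}D_{\rm n.i.}(\rho_{t,\eta})\le\limsup_{\eta\to0}K_{\rm n.i.}(\rho_{t,\eta})\le t^2-c_2\,t\min\{t,1-t\}.$$

An entangled source has no variable like $X$ in (3), so Lemma 3 is not available. We replace it by a Gács–Körner type bound, which says that nearly product measurements cannot produce much agreement from a full-rank state. We then show in two ways that the players' measurements are nearly product on the copies that matter.

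### B. Agreement after nearly product measurements

For a state $\tau$ of several qubits, let $\tau_{-i}$ be its marginal without qubit $i$, and define
$$\delta_i(\tau)=\min_\omega\big\|\sqrt\tau-\sqrt\omega\otimes\sqrt{\tau_{-i}}\big\|_2^2,$$
where $\omega$ ranges over the states of qubit $i$. We have two upper bounds:
$$\delta_i(\tau)\le\|\tau-\tau_i\otimes\tau_{-i}\|_1,\qquad\delta_i(\tau)\le1-S(i|\text{rest})_\tau.\tag{10}$$
The first is the Powers–Størmer inequality [17]. The second follows from the relative entropy bound
$$D(\tau\|\tau')\ge-2\log\operatorname{Tr}\sqrt\tau\sqrt{\tau'}\ge\|\sqrt\tau-\sqrt{\tau'}\|_2^2,$$
applied to $\tau'=\frac12\mathbb 1\otimes\tau_{-i}$.

Put $f(y)=g_2(5\cdot2^m\sqrt y)$. This function is continuous, increasing and concave, with $f(0)=0$.

**Lemma 9.** *Let $\sigma\ge\eta2^{-m}\mathbb 1$ be an $m$-qubit state with maximally mixed one-qubit marginals, where $\eta>0$. The players share $\sigma^{\otimes r}$, and player $j$ applies an instrument with POVM $(F_c^{(j)})_c$ and outcome $C_j$. Knowing $C=(C_1,\dots,C_m)$, players 1 and 2 then measure their outputs and obtain $K_1,K_2$, which differ with probability $\varepsilon$. Put*
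$$\Delta_i=\sum_j\mathbb E\,\delta_i\big(F^{(j)}_{C_j}/\operatorname{Tr}F^{(j)}_{C_j}\big).$$
*Then*
$$I(K_1;K_2|C)\le\sum_{i=1}^rf(\Delta_i+\varepsilon/\eta).$$

*Proof.* We may assume Lüders instruments, absorbing the remaining channels into the final POVMs. Let $B=B_1\dots B_r$ be the output qubits of player 2. Subadditivity and strong subadditivity give
$$I(K_1;K_2|C)\le S(B|C)-S(B|K_1C)\le\sum_iI(B_i;K_1B_{-i}|C).\tag{11}$$
We fix $i$ and bound the corresponding term in three steps.

*Step 1: a product approximation.* Let $\omega_c^{(j)}$ attain the minimum in the definition of $\delta_i$ for $F_c^{(j)}/\operatorname{Tr}F_c^{(j)}$. Define
$$V_j=\sum_c\sqrt{F_c^{(j)}}\otimes|c\rangle|c\rangle,\qquad\widetilde V_j=\sum_c\sqrt{\omega_c^{(j)}\otimes\operatorname{Tr}_iF_c^{(j)}}\otimes|c\rangle|c\rangle.$$
The map $V_j$ is an isometry. Also $\|\widetilde V_j\|\le\sqrt2$, since $\omega_c^{(j)}\le\mathbb 1$ and $\sum_c\operatorname{Tr}_iF_c^{(j)}=2\cdot\mathbb 1$.

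Let $\varphi$ purify $\sigma^{\otimes r}$. Let $\varphi'$ purify the same state with copy $i$ replaced by $2^{-m}\mathbb 1$. In both vectors, each player's marginal is maximally mixed. Hence, for $\chi\in\{\varphi,\varphi'\}$,
$$\|(V_j-\widetilde V_j)\chi\|^2=\sum_c2^{-r}\operatorname{Tr}F_c^{(j)}\ \delta_i\big(F_c^{(j)}/\operatorname{Tr}F_c^{(j)}\big),$$
which is the $j$-th term of $\Delta_i$.

Write $V=\bigotimes_jV_j$ and $\widetilde V=\bigotimes_j\widetilde V_j$. Replacing one factor at a time and using Cauchy–Schwarz gives
$$\|(V-\widetilde V)\chi\|\le\sum_j2^{(j-1)/2}\|(V_j-\widetilde V_j)\chi\|\le\theta:=\sqrt{2^m\Delta_i}.\tag{12}$$

*Step 2: guessing the key without $B_i$.* Let $P$ be the POVM element of the event $K_1\neq K_2$, controlled by $C$. Since $2^{-m}\mathbb 1\le\sigma/\eta$, we have $\|\sqrt PV\varphi'\|^2\le\varepsilon/\eta$. By (12),
$$\|\sqrt P\widetilde V\varphi'\|\le\sqrt{\varepsilon/\eta}+\theta.$$

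Let $(M_{c,k})_k$ be the final POVM of player 2. Define a POVM on $B_{-i}$, with outcome $K'$, by
$$M'_{c,k}=\operatorname{Tr}_i\big[(\omega^{(2)}_{c_2}\otimes\mathbb 1)M_{c,k}\big].$$
Let $P'$ be the POVM element of the event $K_1\ne K'$.

Put $\omega_c=\bigotimes_j\omega^{(j)}_{c_j}$. For outcome $c$, the unnormalised states of the players in $\widetilde V\varphi$ and $\widetilde V\varphi'$ are respectively
$$\sqrt{\omega_c}\,\sigma\sqrt{\omega_c}\otimes\xi_c\qquad\text{and}\qquad2^{-m}\omega_c\otimes\xi_c,\tag{13}$$
with the same positive operator $\xi_c$ on the other copies.

The first operator is at most $2^m$ times the second, because $\sigma\le\mathbb 1$. In the second, $B_i$ is in the state $\omega^{(2)}_{c_2}$ and is uncorrelated with everything else, so $P'$ and $P$ have equal expectations there. Using (12) again,
$$\|\sqrt{P'}V\varphi\|\le\beta:=\theta+2^{m/2}\big(\sqrt{\varepsilon/\eta}+\theta\big).$$
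Thus, in the actual protocol, $e:=\Pr\{K_1\ne K'\}\le\beta^2$.

*Step 3: conclusion.* Let $\Omega_{c,k}$ be the unnormalised state of $B$ in $V\varphi$ for $C=c$ and $K_1=k$. The gentle measurement lemma [18] gives
$$\sum_{c,k}\Big\|\Omega_{c,k}-\sqrt{M'_{c,k}}\,\Omega_{c,k}\sqrt{M'_{c,k}}\Big\|_1\le2\sqrt e.$$
The terms in which $K'$ differs from $K_1$ have total trace $e$. So the state of $CK_1B$ is within trace distance $\sqrt e+e/2\le2\beta$ of the state of $CK'B$ obtained from $V\varphi$ by the Lüders measurement of $M'$.

We may assume $\theta<1$, since otherwise the bound below is trivial. By (12), replacing $V\varphi$ with the normalisation of $\widetilde V\varphi$ adds at most $\theta$ to the trace distance. After this replacement, (13) shows that $I(B_i;K'B_{-i}|C)=0$.

For $m\ge2$ we have $2\beta+\theta\le5\cdot2^m\sqrt{\Delta_i+\varepsilon/\eta}$. Hence (1) gives
$$I(B_i;K_1B_{-i}|C)\le f(\Delta_i+\varepsilon/\eta).$$
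Summing in (11) proves the lemma. ∎

### C. Two lemmas on the eavesdropper

The first lemma lets Eve make a measurement nearly product when losses are heavy. It is a version of the pinning lemma [19], whose quantum form in [20] controls correlations between a bounded number of sites. We need to decouple one qubit from a whole block in trace norm. For this we use the observation of Lin and de Wolf [21] that the pretty good measurement for a string estimates all of its bits at once.

**Lemma 10.** *Let $\tau$, $G$ and $O$ be as in Lemma 6, with $s\le\frac12$. There is a POVM on the qubits in $O$, depending on $\tau$, on $O$ and on auxiliary randomness, such that the conditional state $\tau'$ of the qubits in $G$ satisfies*
$$\mathbb E\sum_{i\in G}\delta_i(\tau')\le4s^{1/4}\,\mathbb E|G|.$$

*Proof.* Put $q=\lfloor1/s\rfloor-1$, so that $q\ge1/(3s)$. Divide $O$ at random into blocks $J_1,\dots,J_q$ and a remainder. Do this so that each element of $N$ independently falls into each of $G,J_1,\dots,J_q$ with probability $s$. We measure the blocks in turn. Let $\tau^{(k)}$ be the conditional state of the unmeasured qubits after $k$ steps.

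At step $k+1$, put $J=J_{k+1}$ and choose one of the three Pauli matrices $P$ uniformly. Imagine measuring $P$ on all unmeasured qubits outside $J$. An outcome string $w$ of signs would leave $J$ in an unnormalised state $\xi_w$, with $\sum_w\xi_w=\nu:=\tau^{(k)}_J$.

The measurement actually performed on $J$ has elements $\nu^{-1/2}\xi_{\hat w}\nu^{-1/2}$, completed arbitrarily on the kernel of $\nu$. It does not depend on which of the remaining qubits belong to $G$.

Fix $i$ and condition on $i\in G$. Let $\mu$ and $\mu'$ be the expectations of $P$ on qubit $i$ before and after this step, and put
$$\Lambda_P=\sum_w(w_i-\mu)\,\xi_w=\operatorname{Tr}_i\big[(P-\mu)\,\tau^{(k)}_{iJ}\big].$$
The joint law of the imagined outcome $w$ and the actual outcome $\hat w$ is $\operatorname{Tr}\xi_w\nu^{-1/2}\xi_{\hat w}\nu^{-1/2}$. Given the history, $J$ and $P$, it follows that
$$\mathbb E[(\mu'-\mu)\hat w_i]=\mathbb E[(w_i-\mu)(\hat w_i-\mu)]=\|\nu^{-1/4}\Lambda_P\nu^{-1/4}\|_2^2\ge\|\Lambda_P\|_1^2.$$
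The last step is Hölder's inequality with exponents $(4,2,4)$. By Cauchy–Schwarz, $\mathbb E(\mu'-\mu)^2\ge\|\Lambda_P\|_1^4$.

Let $b^{(k)}$ be the Bloch vector of $\tau_i^{(k)}$. Since
$$\tau_{iJ}^{(k)}-\tau_i^{(k)}\otimes\tau_J^{(k)}=\tfrac12\sum_PP\otimes\Lambda_P,$$
averaging over $P$ and using convexity gives
$$\mathbb E\,|b^{(k+1)}-b^{(k)}|^2\ge\mathbb E\,\frac13\sum_P\|\Lambda_P\|_1^4\ge3^{-4}\,\mathbb E\,\big\|\tau_{iJ}^{(k)}-\tau_i^{(k)}\otimes\tau_J^{(k)}\big\|_1^4.$$
Given the first $k$ steps, the sets $J_{k+1}$ and $G\setminus i$ have the same distribution. We may therefore replace $J$ by $G\setminus i$ on the right.

The vectors $b^{(k)}$ form a martingale in the unit ball. So the left sides sum to at most 1 over $k=0,\dots,q-1$. Now stop after a uniformly random number $k\in\{0,\dots,q-1\}$ of steps. By (10) and Jensen's inequality,
$$\mathbb E[\delta_i(\tau')\,|\,i\in G]\le3q^{-1/4}\le4s^{1/4}.\qquad∎$$

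The second lemma is an elementary form of the squashed entanglement bound on secret key, cf. [22].

**Lemma 11.** *If $K$ and $K'$ result from measurements on $A$ and $B$ in a pure state of $ABQ$, then*
$$2I(K;K')-I(KK';Q)\le I(A;B).$$

*Proof.* Use Lüders measurements, which do not increase the average entropy of the measured system. Then
$$S(B)=I(K;B)+S(B|K)\ge I(K;K')+S(B|KK'),$$
and likewise for $A$, where the last entropy is taken after both measurements. Given $K$ and $K'$, the state is still pure, so $S(A|KK')+S(B|KK')\ge S(Q|KK')$. Add the two inequalities and subtract $S(AB)=S(Q)$. ∎

### D. Proof of the converse

*Proof of Theorem 7.* Choose $\eta>0$ with $\sigma\ge\eta2^{-m}\mathbb 1$, and fix a sequence of protocols of rate $R$ and error $\varepsilon\to0$.

*Eve's information.* From her purification, Eve can produce any extension of $\rho$. We give her the following for each copy.

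- She learns which qubits arrived.
- If exactly one arrived, she holds a qubit maximally entangled with it.
- If at least two but not all arrived, she holds the label of a pure product state in a finite decomposition of their marginal.

Let $W$ be the classical part of this information for all $n$ copies. Let $G$ be the set of copies that reached everybody, so that $\mathbb E|G|=nt^m$. Let $O_j$ be the set that reached only player $j$, and put $N_j=G\cup O_j$.

Given $W$, the systems of player $j$ outside $N_j$ are in fixed pure states. The player's instrument therefore reduces to one on the qubits in $N_j$. Its POVM $(F^{(j)}_\ell)$ depends only on $W_j$, the part of $W$ that records $N_j$ and those pure states. Given $W$, outcome $\ell$ has probability $2^{-|N_j|}\operatorname{Tr}F_\ell^{(j)}$. Put
$$\tau^{(j)}=F^{(j)}_{L_j}/\operatorname{Tr}F^{(j)}_{L_j}.$$
This state is determined by $(W_j,L_j)$. Given $(W_j,L_j)$, the set $G$ contains each element of $N_j$ independently with probability
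$$\frac{t^m}{t^m+t(1-t)^{m-1}}=s.$$
So Lemmas 6 and 10 apply to $\tau^{(j)}$.

*Reduction to Lemma 9.* Suppose Eve measures her qubits paired with $O_j$, using the transpose of a POVM $(\Pi_a)$. The POVM may depend on $W$, on $L_j$, and on auxiliary randomness, which we include in $W$. Let $C_j$ consist of $L_j$ and her outcome.

Given $W$, the combined operation is an instrument on player $j$'s qubits in $G$, with POVM elements
$$2^{-|O_j|}\operatorname{Tr}_{O_j}\big[F^{(j)}_\ell(\mathbb 1\otimes\Pi_a)\big].$$
After normalisation, these are the conditional states $\tau'^{(j)}$ obtained by applying $(\Pi_a)$ to $\tau^{(j)}$. They occur with the corresponding probabilities.

Apply Lemma 9 for each value of $W$, with $r=|G|$. If $\varepsilon_W$ is the conditional disagreement probability, then $\mathbb E[|G|\varepsilon_W]\le n\varepsilon$. By (2) and concavity of $f$,
$$nR-o(n)\le I(K_1;K_2|CW)\le nt^m\,f\Big(\Delta+\frac\varepsilon{\eta t^m}\Big),\tag{14}$$
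where
$$\Delta=\frac1{nt^m}\sum_j\mathbb E\sum_{i\in G}\delta_i(\tau'^{(j)}).$$
The term containing $\eta$ vanishes as $n\to\infty$.

*Proof of (9).* If $t\le\frac12$, then $s\le\frac12$. The measurements of Lemma 10 give $\Delta\le4ms^{1/4}$. Hence
$$R\le t^mf(4ms^{1/4})=O\big(t^ms^{1/8}\log\tfrac1s\big),$$
with a constant depending only on $m$. Since $t^{m-1}\le s\le(2t)^{m-1}$, this proves (9).

*Proof of (8).* Now let Eve's measurements be trivial. By (10), $nt^m\Delta\le\sum_jU_j$, where
$$U_j=\mathbb E\sum_{i\in G}\big[1-S(i|G\setminus i)_{\tau^{(j)}}\big].$$
We show that a key rate close to $t^m$ forces $U_j$ to be small.

Fix $j$ and $j'\ne j$, and for each value of $W$ take all instruments to be Lüders instruments. Let $A$ be player $j$'s qubits in $N_j$, and let $Q$ be Eve's qubits paired with $O_j$. Let $B$ be everything else, including a purification of the copies of $\sigma$ in $G$. Given $W$ and any of the messages, the state of $ABQ$ is pure.

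After player $j$ alone has acted, the entropies of $A$, $B$ and $Q$ are $S(N_j)$, $S(G)$ and $S(O_j)$, all evaluated on $\tau^{(j)}$. At that point, therefore,
$$I(A;B)=S(G)_{\tau^{(j)}}+S(G|O_j)_{\tau^{(j)}}\le|G|+S(G|O_j)_{\tau^{(j)}}.$$
The other players' instruments act on $B$, so they cannot increase this mutual information on average.

Secrecy and agreement imply
$$I(K_jK_{j'};Q|LW)\le I(K_1;Q|LW)+H(K_jK_{j'}|K_1)=o(n).$$
Lemma 11, (2) and Lemma 6 now give
$$2nR-o(n)\le\mathbb E\big[|G|+S(G|O_j)_{\tau^{(j)}}\big]\le2nt^m-\kappa U_j.\tag{15}$$

Put $x=R/t^m$. Then $x\le1$, and (14) and (15) imply
$$x\le f\big(2m(1-x)/\kappa\big).$$
Let $y_m\in(0,1)$ solve $f(y_m)=\frac12$. Either $x\le\frac12$, or $2m(1-x)/\kappa\ge y_m$. In both cases $x\le1-c_m\kappa$ with $c_m=y_m/(2m)$. ∎

*Proof of Corollary 8.* For $\eta=0$, announcing the arrivals gives the rate $t^m$. This is optimal by (15), whose proof does not use full rank. For $\eta>0$, the state $\sigma_\eta$ meets the hypotheses of Theorem 7.

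With two rounds, the players first announce the arrivals. They then apply multiparty hashing [23], which needs one simultaneous broadcast, to the copies that reached everybody. For a GHZ-diagonal state with phase error bit $b_0$ and amplitude error bits $b_1,\dots,b_{m-1}$, hashing yields
$$1-H(b_0)-\max_{j>0}H(b_j).$$
In $\sigma_\eta$, each of these bits equals 1 with probability $\eta/2$. This gives the stated rate.

For $m=2$, one-way protocols are non-interactive. Let player 1 announce their arrivals and run one-way distillation on those copies. By the hashing inequality [6], every rate below the coherent information is achievable, so
$$D_{\rm n.i.}(\rho_{t,\eta})\ge t\big[t\,I(A_1\rangle A_2)_{\sigma_\eta}-(1-t)\big].$$
The right side tends to $t(2t-1)$ as $\eta\to0$. Since $\max\{0,t(2t-1)\}=t^2-t\min\{t,1-t\}$, this gives the lower bound. The upper bound is (8). ∎

## IV. Discussion

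The advantage that Salek and Winter found for general non-interactive protocols depends on the absence of noise. In their family of examples, the weak-noise capacity lies within a factor of three of an omniscience rate. For lossy entanglement, announcing arrivals and correcting errors cannot be merged into one broadcast without a loss of rate, however rare the errors are. In both settings, a second broadcast whose rate vanishes with the noise recovers the noiseless value.

The results also limit the form that a capacity formula can take. Consider any expression
$$\sup_n\ \sup_{\mathcal E}\ \frac1nF_{n,\mathcal E}(\rho^{\otimes n}),$$
where $\mathcal E$ ranges over a set of instruments or other auxiliary objects that does not depend on $\rho$, and each $F_{n,\mathcal E}$ is continuous. The one-way formulas of [6] and the regularised omniscience rates of [3], [4] are of this type.

Every such expression is lower semicontinuous in $\rho$. By Theorem 5, $K_{\rm n.i.}$ is not lower semicontinuous, already for two players and a classical source. By Corollary 8, neither is $D_{\rm n.i.}$, already on two qutrits. So no formula of this type gives either capacity on all states.

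We have not determined the weak-noise limits exactly. For the Fourier example, where $I_j=\frac12\log d$ [5], the limiting values lie between $\frac12\log d$ and $\frac34\log d$. For EPR pairs, the limit may equal the one-way value $\max\{0,t(2t-1)\}$. We have not proved this, and in particular we do not know whether a distillable state can have $D_{\rm n.i.}=0$. Our arguments also leave open whether omniscience is exactly optimal for separable sources of full support, and they do not cover the coherent version of the locking example in [4].

## References

[1] A. Winter, "Tight uniform continuity bounds for quantum entropies," *Commun. Math. Phys.*, vol. 347, pp. 291–313, 2016.

[2] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, pp. 3047–3061, 2004.

[3] F. Salek and A. Winter, "Multi-user distillation of common randomness and entanglement from quantum states," *IEEE Trans. Inf. Theory*, vol. 68, pp. 976–988, 2022.

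[4] F. Salek and A. Winter, "New protocols for conference key and multipartite entanglement distillation," arXiv preprint, 2023; revised 2025.

[5] D. P. DiVincenzo, M. Horodecki, D. W. Leung, J. A. Smolin, and B. M. Terhal, "Locking classical correlations in quantum states," *Phys. Rev. Lett.*, vol. 92, 067902, 2004.

[6] I. Devetak and A. Winter, "Distillation of secret key and entanglement from quantum states," *Proc. Roy. Soc. A*, vol. 461, pp. 207–235, 2005.

[7] L. Schmitt and D. Sutter, "Distillable entanglement is continuous," arXiv:2610.35722, 2026.

[8] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, pp. 733–742, 1993.

[9] R. Wilmink, *Quantum Broadcast Channels and Cryptographic Applications for Separable States*, PhD thesis, Universität Bielefeld, 2003.

[10] A. Gonzales and E. Chitambar, "Bounds on instantaneous nonlocal quantum computation," *IEEE Trans. Inf. Theory*, vol. 66, pp. 2951–2963, 2020.

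[11] H. Abin and A. Gohari, "On the source model key agreement problem," arXiv:2502.00294, 2025.

[12] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, pp. 149–162, 1973.

[13] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, pp. 100–113, 1975.

[14] T. S. Han and K. Kobayashi, "A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$," *IEEE Trans. Inf. Theory*, vol. 33, pp. 69–76, 1987.

[15] M. Berta, M. Christandl, R. Colbeck, J. M. Renes, and R. Renner, "The uncertainty principle in the presence of quantum memory," *Nature Phys.*, vol. 6, pp. 659–662, 2010.

[16] J. Sánchez, "Entropic uncertainty and certainty relations for complementary observables," *Phys. Lett. A*, vol. 173, pp. 233–239, 1993.

[17] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, pp. 1–33, 1970.

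[18] A. Winter, "Coding theorem and strong converse for quantum channels," *IEEE Trans. Inf. Theory*, vol. 45, pp. 2481–2485, 1999; T. Ogawa and H. Nagaoka, "Making good codes for classical-quantum channel coding via quantum hypothesis testing," *ibid.*, vol. 53, pp. 2261–2266, 2007.

[19] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, pp. 385–403, 2008; P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[20] F. G. S. L. Brandão and A. W. Harrow, "Product-state approximations to quantum states," *Commun. Math. Phys.*, vol. 342, pp. 47–80, 2016.

[21] H.-H. Lin and R. de Wolf, "Getting almost all the bits from a quantum random access code," arXiv:2506.01903, 2025.

[22] M. Christandl, A. Ekert, M. Horodecki, P. Horodecki, J. Oppenheim, and R. Renner, "Unifying classical and quantum key distillation," arXiv:quant-ph/0608199, 2006.

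[23] E. N. Maneva and J. A. Smolin, "Improved two-party and multi-party purification protocols," arXiv:quant-ph/0003099, 2000.
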